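\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bphi}{\boldsymbol{\varphi}}

\begin{document}

\title{A Short Closed-loop Analysis of ADMM-based\\ Suboptimal Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
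\maketitle

\begin{abstract}
Model predictive control (MPC) on a fixed computing budget has to stop its optimizer early. For linear quadratic MPC with state and input constraints, Srikanthan, Karapetyan, Kumar and Matni gave a number of warm-started iterations of the alternating direction method of multipliers (ADMM) that suffices for stability, together with an invariant region of attraction. We give a short, self-contained proof of their theorem, after minor corrections to its statement that we show to be necessary. One pair of inequalities yields invariance and exponential stability together, and one of their two iteration thresholds turns out to be superfluous. The proof needs no matrix inequality certificate, strong regularity, input-to-state stability or small-gain theorem. A still shorter variant, with closed-form constants, does not even need continuity of the optimal solution.
\end{abstract}

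\section{Introduction}

When model predictive control (MPC) runs in real time, the optimal control problem is often not solved to completion. The solver performs $\ell$ iterations, starting from its previous output, and the plant and the solver become a single dynamical system. Srikanthan, Karapetyan, Kumar and Matni~\cite{source} studied this system when the solver is the alternating direction method of multipliers (ADMM) and the problem is a linear quadratic regulator (LQR) with state and input constraints. Their main result \cite[Thm.~4]{source} gives a threshold $\ell^\star$ and a set $\Omega$ that is an invariant region of attraction (ROA) for all $\ell\ge\ell^\star$. This paper gives a simpler proof of that result.

The proof in \cite{source} follows the time-distributed optimization framework \cite{liao2020}. It takes the rate of ADMM from a linear matrix inequality (LMI) \cite{nishihara}, the Lipschitz continuity of the solution from strong regularity \cite{robinson}, and the nominal ROA from \cite{limon,leung}. It then proves two input-to-state stability estimates, checks invariance, and applies a nonlinear small-gain theorem \cite{jiang2004}. The shortest alternative we know is the weighted-sum Lyapunov function of \cite{zanelli}, made explicit in \cite{leung,karapetyan} for the projected gradient method without state constraints. It still imports the solver's rate, the Lipschitz property and the nominal ROA, and it needs a choice of weight in addition to the invariance argument. With state constraints one must also keep the problem feasible, which \cite{shi,vanleeuwen} achieve by tightening the constraints.

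We prove everything from the projection inequality and the optimality conditions of a convex quadratic program. Our contributions are the following.
\begin{enumerate}
\item The weights in the norm of \cite{nishihara} are the averaging weights of ADMM itself. Hence the LMI can be replaced by one use of the Cauchy--Schwarz inequality (Proposition~\ref{prop:admm}).
\item A predicted trajectory of low cost can be repaired if it violates only the last state constraint (Lemma~\ref{lem:repair}). This gives both the nominal decrease and recursive feasibility. The latter is left unproved in \cite{source}, where the value function is estimated at the next state before that state is known to be feasible.
\item The function whose unit sublevel set is $\Omega$ contracts, by the same inequalities that make $\Omega$ invariant. No separate stability argument is needed (Theorem~\ref{thm:main}).
\item Lipschitz continuity is needed only to match the constants of \cite{source}. Without it the argument becomes shorter and its constants become explicit (Theorem~\ref{thm:explicit}).
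\end{enumerate}
Several ingredients are borrowed. The shape of $\Omega$ and the form of the two one-step inequalities come from \cite{leung,source}. Bounding ADMM through a reflected proximal map is the method of \cite{giselsson}; see also \cite{franca} for an analytic solution of the LMI. Lemma~\ref{lem:repair} uses the counting argument of \cite{limon}, and Lemma~\ref{lem:lip} reproves the piecewise affine structure found in \cite{bemporad}. Shifting a suboptimal input sequence goes back to \cite{scokaert}, and Lyapunov functions built as maxima to \cite{jiang1996}.

Read literally, \cite[Thm.~4]{source} is false. It depends on three misprints (a time index, a scaling and an exponent), and $\Omega$ can contain points at which the closed loop is undefined. We correct the misprints and prove the theorem at every point of $\Omega$ where the closed loop is defined. Remark~\ref{rem:compare} lists the changes, and we give a counterexample for each.

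\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^\top Mx$. The extreme eigenvalues of a symmetric matrix $M$ are $\lambda^-(M)$ and $\lambda^+(M)$. A tuple of vectors is stacked into a column, and $\Pi_{\cC}$ is the Euclidean projection onto $\cC$.

\section{Problem Formulation}

The plant is $x_{t+1}=Ax_t+Bu_t$, with $B\ne0$ and constraints $x_t\in\cX\subseteq\R^n$ and $u_t\in\cU\subseteq\R^m$. The following assumptions, which cover the setting of \cite{source}, hold throughout.

\begin{assumption}\label{as:cost}
The weights $Q$ and $R$ are positive definite, and $(A,B)$ is stabilizable.
\end{assumption}

Let $P\succeq Q$ solve the Riccati equation $P=Q+A^\top PA-K^\top B^\top PA$, where $K=\bar R^{-1}B^\top PA$ and $\bar R=R+B^\top PB$.

\begin{assumption}\label{as:sets}
The sets $\cX$ and $\cU$ are closed polyhedra, and $c>0$ is such that every $\xi$ in $\Gamma:=\{\xi:\|\xi\|_P^2\le c\}$ satisfies $\xi\in\cX$ and $-K\xi\in\cU$.
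\end{assumption}

Fix a horizon $N\ge1$ and let $s=n+Nm$. A \emph{plan from $x$} is a vector $\br=(\xi_0,\nu_0,\dots,\nu_{N-1})\in\R^s$ with $\xi_0=x$. Its states are $\xi_{i+1}=A\xi_i+B\nu_i$, and its cost is
\[
\|\br\|_M^2:=\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+\|\nu_i\|_R^2\big),
\qquad M=\begin{bmatrix}W&G^\top\\ G&H\end{bmatrix}\succ0,\quad W\in\R^{n\times n}.
\]
The plan is \emph{admissible} if $\xi_0,\dots,\xi_N\in\cX$ and $\nu_0,\dots,\nu_{N-1}\in\cU$. Let $\cC(x)$ be the set of admissible plans from $x$, and let $\cD=\{x:\cC(x)\neq\emptyset\}$. For $x\in\cD$ define
\[
\br^\star(x)=\operatorname*{argmin}_{\br\in\cC(x)}\|\br\|_M^2,\qquad \psi(x)=\|\br^\star(x)\|_M .
\]
Optimal MPC moves $x$ to the state $\xi_1$ of $\br^\star(x)$, which we call $f(x)$.

\subsection{Suboptimal MPC via ADMM}

Fix $\alpha\in(0,2)$ and $\rho>0$. As in \cite{source}, write $\rho=\sqrt{pL}\,\kappa^\epsilon$ with $p=2\lambda^-(M)$, $L=2\lambda^+(M)$ and $\kappa=L/p$. For $x\in\cD$, one iteration $\cT(\,\cdot\,;x)$ of over-relaxed ADMM sends $\bphi=(\br,\bv)$ to $\bphi'=(\br',\bv')$, where
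\begin{equation}\label{eq:admm}
\bu=\rho(\rho I+2M)^{-1}(\br-\bv),\qquad
\bz=\alpha\bu+(1-\alpha)\br+\bv,\qquad
\br'=\Pi_{\cC(x)}\bz,\qquad \bv'=\bz-\br'.
\end{equation}
These are the updates \cite[(6)]{source} with the minimizations carried out. Let $\bar B\bphi=B\nu_0$, where $\nu_0$ is the first input of $\br$, so that $\|\bar B\|=\|B\|$. The closed loop is
\begin{equation}\label{eq:loop}
x_{t+1}=Ax_t+\bar B\bphi_t,\qquad \bphi_{t+1}=\cT^\ell(\bphi_t;x_{t+1}).
\end{equation}
A step of \eqref{eq:loop} is defined exactly when $x_{t+1}\in\cD$.

Set $\bv^\star(x)=-2M\br^\star(x)/\rho$ and $\bphi^\star=(\br^\star,\bv^\star)$, and let
\[
F=\begin{bmatrix}1&1-\alpha\\1-\alpha&1\end{bmatrix}\otimes I_s,\qquad
\kappa_F=\frac{\lambda^+(F)}{\lambda^-(F)},\qquad
\chi=\kappa^{1/2+|\epsilon|},\qquad
\hat\tau^2=1-\frac{2\alpha\chi}{(1+\chi)^2}\in(0,1).
\]
Fix any $\tau\in[\hat\tau,1)$. The next proposition shows that ADMM converges to $\bphi^\star(x)$ at this rate.

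\begin{proposition}\label{prop:admm}
For all $x\in\cD$ and $\bphi\in\R^{2s}$, we have $\|\cT(\bphi;x)-\bphi^\star(x)\|_F\le\hat\tau\|\bphi-\bphi^\star(x)\|_F$. Consequently,
\begin{equation}\label{eq:rate}
\|\cT^\ell(\bphi;x)-\bphi^\star(x)\|\le\sqrt{\kappa_F}\,\tau^\ell\,\|\bphi-\bphi^\star(x)\|.
\end{equation}
\end{proposition}

\begin{proof}
The symmetric matrix $S=(\rho I-2M)(\rho I+2M)^{-1}$ has norm $(\chi-1)/(\chi+1)$, since $\chi=\max\{\rho/p,L/\rho\}$. It satisfies $\bu=\frac12(I+S)(\br-\bv)$ and $S(\br^\star-\bv^\star)=\br^\star+\bv^\star$. In the coordinates $\bw_\pm=(\br-\br^\star)\pm(\bv-\bv^\star)$, the update and the norm therefore read
\[
\bw_+'=\big(1-\tfrac\alpha2\big)\bw_++\tfrac\alpha2S\bw_-,\qquad
\|\bphi-\bphi^\star\|_F^2=\big(1-\tfrac\alpha2\big)\|\bw_+\|^2+\tfrac\alpha2\|\bw_-\|^2 .
\]
The vector $\bv'$ is an outward normal to $\cC(x)$ at the projection $\br'$, and by optimality $\bv^\star$ is one at $\br^\star$. Thus $\langle\br'-\br^\star,\bv'-\bv^\star\rangle\ge0$, which says $\|\bw_-'\|\le\|\bw_+'\|$. By Cauchy--Schwarz,
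\[
\|\bphi'-\bphi^\star\|_F\le\|\bw_+'\|
\le\big(1-\tfrac\alpha2+\tfrac\alpha2\|S\|^2\big)^{1/2}\|\bphi-\bphi^\star\|_F
=\hat\tau\|\bphi-\bphi^\star\|_F.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:tau}
In \cite{source} the rate is $\tau=1-\alpha/(2\chi)$, and $\kappa$ is assumed sufficiently large. Since $\tau^2\ge1-\alpha/\chi$, this rate satisfies $\tau\ge\hat\tau$ once $\chi\ge1+\sqrt2$, so $\kappa\ge6$ is enough. It also does so whenever the LMI used there is feasible (Appendix~\ref{app:rate}).
\end{remark}

\section{Optimal MPC Properties}

Let $d=c\lambda^-(Q)/\lambda^+(P)$, $r_N=\sqrt{Nd+c}$ and $\Gamma_N=\{x\in\cD:\psi(x)\le r_N\}$. The set $\Gamma_N$ is compact, being a projection of the compact set of admissible plans with $\|\br\|_M\le r_N$.

Completing the square in the Riccati equation gives
$\|\xi\|_Q^2+\|\nu\|_R^2+\|A\xi+B\nu\|_P^2=\|\xi\|_P^2+\|\nu+K\xi\|_{\bar R}^2$.
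Hence the feedback $\nu=-K\xi$ leaves $\Gamma$ invariant, and summing along any plan gives
\begin{equation}\label{eq:riccati}
\|\br\|_M^2=\|\xi_0\|_P^2+\sum_{i=0}^{N-1}\|\nu_i+K\xi_i\|_{\bar R}^2 .
\end{equation}
In particular $\psi(x)\ge\|x\|_P$, with equality on $\Gamma$, and so $\Gamma\subseteq\Gamma_N$.

Call a plan \emph{almost admissible} if it satisfies every constraint except possibly $\xi_N\in\cX$. These plans form a convex set. If $\br$ is admissible and $\nu\in\cU$, then the \emph{shift} $(\xi_1,\nu_1,\dots,\nu_{N-1},\nu)$ of $\br$ is almost admissible.

\begin{lemma}\label{lem:repair}
\textup{(a)} If $\br$ is an almost admissible plan from $x$ and $\|\br\|_M\le r_N$, then $x\in\Gamma_N$ and $\psi(x)\le\|\br\|_M$.

\textup{(b)} If $x\in\Gamma_N$, then $\br^\star(x)$ has a shift $\tilde\br$ with $\|\tilde\br\|_M^2\le\psi(x)^2-\|x\|_Q^2$.
\end{lemma}

\begin{proof}
(a) Outside $\Gamma$ we have $\|\xi\|_Q^2>d$ and $\|\xi\|_P^2>c$. The cost of $\br$ is at most $Nd+c$, so some state $\xi_j$ with $0\le j\le N$ lies in $\Gamma$. Switch to the feedback $-K\xi$ from time $j$ on. The new plan ends in $\Gamma$, is admissible, and by \eqref{eq:riccati} costs no more than $\br$.

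(b) The minimizer is unique, so this repair leaves $\br^\star(x)$ unchanged. Thus its last state $\xi_N$ is in $\Gamma$, and we may shift with $\nu=-K\xi_N$. The new stage and terminal costs add up to $\|\xi_N\|_P^2$, so the shift costs $\psi(x)^2-\|x\|_Q^2-\|\nu_0\|_R^2$.
\end{proof}

The theorem of \cite{source} is stated in terms of two Lipschitz constants. The next lemma shows that they exist.

\begin{lemma}\label{lem:lip}
There are constants $L_1$ and $\delta$ such that, for all $x,x'\in\Gamma_N$,
\begin{equation}\label{eq:lip}
\|\bphi^\star(x)-\bphi^\star(x')\|\le L_1\|x-x'\|,\qquad |\psi(x)-\psi(x')|\le\delta\|x-x'\|.
\end{equation}
For any such $L_1$ one may take $\delta^2=\lambda^+(W)+L_1^2\lambda^+(H)+2L_1\|G\|$.
\end{lemma}

\begin{proof}
Choose a subset of the inequality constraints, require these to be tight, and require the other multipliers to vanish. The KKT conditions then become linear equations and inequalities in $x$, $\br$ and the multipliers. Projecting out the multipliers shows that the graph of $\br^\star$ is a finite union of polyhedra. A map with a convex graph is affine. So finitely many closed polyhedra cover the convex set $\cD$, and $\bphi^\star$ is affine on each. Cutting $[x,x']$ into subsegments that lie in these pieces gives $L_1$. For $\delta$, use $|\psi(x)-\psi(x')|\le\|\br^\star(x)-\br^\star(x')\|_M$ and expand in the blocks of $M$.
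\end{proof}

Fix \emph{any} $L_1$ and $\delta$ that satisfy \eqref{eq:lip}. Since $\bphi^\star(0)=0$, on $\Gamma_N$ we have
\begin{equation}\label{eq:size}
\|x\|_P\le\psi(x)\le\delta\|x\|,\qquad \|x\|\le\|\bphi^\star(x)\|\le L_1\|x\|.
\end{equation}
The two parts of Lemma~\ref{lem:repair} now give, for $x\in\Gamma_N$,
\begin{equation}\label{eq:nominal}
f(x)\in\Gamma_N,\qquad \psi(f(x))\le\beta\psi(x),\qquad \beta:=\sqrt{1-\lambda^-(Q)/\delta^2}\in[0,1).
\end{equation}

\section{Closed-loop Stability Analysis}

We use the constants and the region of \cite[Thm.~4]{source}:
\begin{gather*}
\gamma_1=\frac{\delta}{1-\beta},\qquad r_e=\frac{r_N}{\gamma_1\|B\|},\qquad
\Omega=\{(x,\bphi)\in\Gamma_N\times\R^{2s}:\|\bphi-\bphi^\star(x)\|\le r_e\},\\
\omega_1=\sqrt{\kappa_F}\,(1+L_1\|B\|),\qquad
\omega_2=\sqrt{\kappa_F}\,L_1\big(\|(A-I)P^{-1/2}\|+L_1\|B\|\|P^{-1/2}\|\big).
\end{gather*}
Let $\Omega_{\cD}=\{(x,\bphi)\in\Omega:Ax+\bar B\bphi\in\cD\}$ be the part of $\Omega$ on which the first step of \eqref{eq:loop} is defined. It is a neighborhood of the origin, because $\Gamma\subseteq\Gamma_N\subseteq\cD$, and it equals $\Omega$ if $\cX=\R^n$. We can now state the main result.

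\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cost}--\ref{as:sets}, suppose that
\begin{equation}\label{eq:ell}
\ell\ge-\frac{\log(\omega_1+\omega_2\gamma_1\|B\|)}{\log\tau}.
\end{equation}
Then $\Omega_{\cD}$ is forward invariant under \eqref{eq:loop}, so the scheme is recursively feasible. The origin is exponentially stable with ROA $\Omega_{\cD}$: there are $C>0$ and $\zeta\in(0,1)$ such that every trajectory starting there satisfies $\|(x_t,\bphi_t)\|\le C\zeta^t\|(x_0,\bphi_0)\|$. Moreover, $\Omega_{\cD}$ contains every $(x,\bphi)\in\Omega$ with $\br\in\cC(x)$, and hence every point of $\Omega$ at which $\bphi$ is an output of $\cT(\,\cdot\,;x)$.
\end{theorem}

\begin{proof}
For $(x,\bphi)\in\Omega$ put $\be=\bphi-\bphi^\star(x)$ and
\[
a=\psi(x)/r_N,\qquad b=\|\be\|/r_e,\qquad \cV=\max\{a,b\}\le1 .
\]
A superscript $+$ marks the next time step, so $x^+=f(x)+\bar B\be$. Assume that $x^+\in\cD$ or that $\br\in\cC(x)$. Either way there is an almost admissible plan $\hat\br$ from $x^+$; in the second case, shift $\br$ with $\nu=0$.

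\emph{Step 1: the plant.} Let $x_\theta=f(x)+\theta\bar B\be$, and take the largest $\theta\in[0,1]$ with $x_\theta\in\Gamma_N$. By \eqref{eq:nominal}, \eqref{eq:lip} and $\delta\|B\|r_e=(1-\beta)r_N$,
\[
\psi(x_\theta)/r_N\le\beta a+\theta(1-\beta)b .
\]
If $\theta<1$, the right side is less than $1$. For small $\eta>0$, the plan $(1-\eta)\br^\star(x_\theta)+\eta\hat\br$ is then almost admissible, has $M$-norm at most $r_N$, and starts at $x_{\theta+\eta(1-\theta)}$. By Lemma~\ref{lem:repair}(a) this contradicts the choice of $\theta$. So $\theta=1$, and
\begin{equation}\label{eq:plant}
x^+\in\Gamma_N,\qquad a^+\le\beta a+(1-\beta)b .
\end{equation}
This already proves the last assertion of the theorem.

\emph{Step 2: the optimizer.} We have $x^+-x=(A-I)x+\bar B\bphi^\star(x)+\bar B\be$. The state $x$ and the first input are different blocks of $\bphi^\star(x)$, so \eqref{eq:size} gives $\|\bar B\bphi^\star(x)\|\le(L_1^2-1)^{1/2}\|B\|\|x\|$. Let $\omega_2'<\omega_2$ be obtained by putting $(L_1^2-1)^{1/2}$ in place of the $L_1$ inside the parentheses of $\omega_2$. By \eqref{eq:rate}, \eqref{eq:lip} and $\|x\|_P\le\psi(x)$,
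\[
\|\be^+\|\le\sqrt{\kappa_F}\,\tau^\ell\big(\|\be\|+L_1\|x^+-x\|\big)\le\tau^\ell\big(\omega_1\|\be\|+\omega_2'\psi(x)\big).
\]
Set $q=\tau^\ell(\omega_1+\omega_2'\gamma_1\|B\|)$. Dividing by $r_e$ and using \eqref{eq:ell}, we get
\begin{equation}\label{eq:opt}
b^+\le q\cV,\qquad q<1 .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:plant} and \eqref{eq:opt}, $\cV^+\le\cV$, so the next point is in $\Omega$. Since $\ell\ge1$, it has $\br^+\in\cC(x^+)$, so the argument repeats. This is invariance. A second use of the same two inequalities gives
\[
\cV_{t+2}\le\big(\beta+(1-\beta)q\big)\cV_t ,
\]
and the factor is less than $1$. By \eqref{eq:size}, $\cV$ lies between two positive multiples of $\|(x,\bphi)\|$. This is exponential stability.
\end{proof}

\begin{remark}\label{rem:compare}
The threshold $\ell^\star$ in \cite[Thm.~4]{source} is the maximum of the bound \eqref{eq:ell} and a second, small-gain threshold, and the conclusion there is asymptotic stability. Theorem~\ref{thm:main} thus asks no more of $\ell$ and concludes more. It departs from the printed statement in four places, each of which is forced by Example~\ref{ex:domain} or Appendix~\ref{app:misprints}.
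\begin{enumerate}
\item[(i)] It omits the points of $\Omega$ at which the closed loop is undefined.
\item[(ii)] The solver in \eqref{eq:loop} receives $x_{t+1}$, as it does in Proposition~1 and the proofs of \cite{source}. Equations (7b) and (14b) there print $x_t$.
\item[(iii)] The vector $\bphi$ holds the scaled dual variable $\bv$, as in \cite{nishihara} and \cite[App.~A]{source}. The main text of \cite{source} uses $\rho\bv$ with the same $F$. For the variable $(\br,\rho\bv)$, Theorem~\ref{thm:main} and its proof hold verbatim once $F$ is rescaled to $DFD$, where $D=\operatorname{diag}(I_s,\rho^{-1}I_s)$.
\item[(iv)] The formula for $\delta^2$ in \cite{source} prints $L_1\lambda^+(H)$, although its derivation gives $L_1^2\lambda^+(H)$. Theorem~\ref{thm:main} covers the printed value whenever that value satisfies \eqref{eq:lip}. It does so if $\cX=\R^n$, since reusing the optimal inputs for $x$ at $x'$ then gives $\psi(x')\le\psi(x)+\|x'-x\|_W$.
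\end{enumerate}
\end{remark}

\section{Example and Discussion}

The following example shows that no number of iterations can make all of $\Omega$ invariant in general.

\begin{example}\label{ex:domain}
Take $A=-1$, $B=Q=1$, $R=2$, $\cX=[-1,2]$, $\cU=[-1,1]$ and $N\ge6$. Then $P=2$ and $K=-1/2$, and $c=2$ gives $r_N^2=N+2$. The LQR plan from $x=2$ is admissible and costs $8$, so $2\in\Gamma_N$ and $f(2)=-1$. Lower the first input of $\bphi^\star(2)$ by $r_e$. The resulting point is in $\Omega$, but its next state $-1-r_e$ is outside $\cX$. The plans $(1,0,\dots,0)$ and $(1,1,0,\dots,0)$ cost $N+2$ and $3$, so $\kappa\ge2(N+2)/3$ can be made as large as desired.
\end{example}

Two practical questions are left aside in \cite{source}: how to compute $L_1$ under state constraints, and how to start inside $\Omega$. Both disappear if we apply Lemma~\ref{lem:repair} directly to the shift of the solver's own plan. Lemma~\ref{lem:lip} is then not needed at all. For the next theorem only, redefine $\beta$, $r_e$ and $q$ by
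\[
\beta=\sqrt{1-d/r_N^2},\qquad r_e=\frac{(1-\beta)r_N}{\mu},\qquad
q=\sqrt{\kappa_F}\,\tau^\ell\Big(1+\frac{2\Lambda\mu}{1-\beta}\Big),
\]
where $\mu=\|M\|^{1/2}\max\{1,\|B\|\}$ and $\Lambda=\|M^{-1}+4M/\rho^2\|^{1/2}$.

\begin{theorem}\label{thm:explicit}
Let Assumptions~\ref{as:cost}--\ref{as:sets} hold, with $\cX$ and $\cU$ required only to be closed and convex. If $q<1$, then
\[
\{(x,\bphi):x\in\Gamma_N,\ \br\in\cC(x),\ \|\bphi-\bphi^\star(x)\|\le r_e\}
\]
is forward invariant under \eqref{eq:loop}, and an exponential bound as in Theorem~\ref{thm:main} holds on it. This set contains the cold start $(x,\cT^\ell(0;x))$ for every $x\in\Gamma_N$.
\end{theorem}

\begin{proof}
On $\Gamma_N$ we have $\|\bphi^\star(x)\|\le\Lambda\psi(x)$ by the definition of $\bv^\star$. We also have $\|x\|_Q^2\ge(d/r_N^2)\psi(x)^2$, since $\psi(x)=\|x\|_P$ on $\Gamma$ and $\|x\|_Q^2>d$ off $\Gamma$. Write $\br-\br^\star(x)=(0,\eta_0,\dots,\eta_{N-1})$, and take $\tilde\br$ from Lemma~\ref{lem:repair}(b). Then $\tilde\br+(B\eta_0,\eta_1,\dots,\eta_{N-1},0)$ is a shift of $\br$, and its $M$-norm is at most $\beta\psi(x)+\mu\|\be\|\le r_N$. So Lemma~\ref{lem:repair}(a) gives \eqref{eq:plant}. Next,
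\[
\|\bphi-\bphi^\star(x^+)\|\le\|\be\|+\Lambda\psi(x)+\Lambda\psi(x^+)\le(r_e+2\Lambda r_N)\cV,
\]
so \eqref{eq:rate} gives \eqref{eq:opt}. Step~3 applies as before, with the two opening bounds and $\psi(x)\ge\|x\|_P$ in place of \eqref{eq:size}. Finally, the cold start has error at most $\sqrt{\kappa_F}\,\tau^\ell\Lambda r_N\le r_e$.
\end{proof}

\section{Conclusions}

The stability of ADMM-based suboptimal linear MPC rests on two elementary facts: an ADMM iteration is a contraction, and a cheap plan can be completed by the LQR feedback. With the piecewise affine form of the solution, they give the corrected theorem of \cite{source} with a single iteration threshold and an exponential rate. On their own, they give an explicit threshold and a valid initialization under closed convex constraints. We make no claim that either threshold is tight.

\appendix

\section{The rate in Proposition~\ref{prop:admm} and the LMI}\label{app:rate}

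The appendices serve only the comparison with \cite{source}; the proofs above do not use them.

Suppose the LMI of \cite[Thm.~6]{nishihara} holds with rate $\tau$ and with the weight that equals $F$ in our coordinates. The proof of that theorem shows that one iteration then contracts $\|\bphi-\bphi^\star\|_F$ by $\tau$ for every closed proper convex second objective. This includes the zero objective, for which $\br'=\bz$, $\bv'=0$ and $\bphi^\star=0$. Let $\bw_+$ be a unit eigenvector of $S$ whose eigenvalue has modulus $\|S\|$, and let $\bw_-=S\bw_+$. The two identities in the proof of Proposition~\ref{prop:admm} give $\|\bphi\|_F=\hat\tau$ and $\|\bphi'\|_F=\hat\tau^2$. Hence $\tau\ge\hat\tau$.

\section{Necessity of corrections (ii)--(iv)}\label{app:misprints}

In each case below, invariance fails from a point of $\Omega$ with $\br\in\cC(x)$, and $\kappa$ can be arbitrarily large.

\textbf{The time index:} Use Example~\ref{ex:domain}, with either formula for $\delta$. Then $\delta^2\ge W=N+2$, so $r_e\le1$. Start at $(2,\bphi^\star(2))$. If the solver receives $x_0$, then $\bphi_1=\bphi^\star(2)$ while $x_1=-1$. The first coordinate alone gives $\|\be_1\|\ge3>r_e$, for every $\ell$.

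\textbf{The dual scaling:} In the same example take $\alpha=1$, fix $\epsilon$, and multiply $Q$, $R$ and $c$ by $\sigma>0$. Then $\rho$ is proportional to $\sigma$, and \eqref{eq:admm} does not depend on $\sigma$. Suppose $\Omega$ is defined through $(\br,\rho\bv)$ but $F$ is not rescaled. One constant $L_1$ serves for all $\rho\le1$, and then $r_e$ and $\ell^\star$ do not depend on $\sigma$. Fix $\ell\ge\ell^\star$ and start from $x_0=0$ and $\br_0=0$. Any given $\bv_0$ yields a point of $\Omega$ once $\sigma$ is small, and $x_1=0$.

An iteration satisfies $\br'+\bv'=E(\br+\bv)+S\br$, where $E=(I-S)/2$ is invertible, and $\br$ stays in $\cC(0)\subseteq\{0\}\times[-1,1]^N$. Let $\bw=(0,1,\dots,1)\in\cC(0)$ and $\bv_0=kE^{-\ell}\bw$. The $\ell$th iteration projects $k\bw+O(1)$ onto $\cC(0)$, which gives $\bw$ for large $k$. Hence $\|\be_1\|\ge\sqrt N>r_e$.

\textbf{The exponent in $\delta$:} For $0<\sigma\le1$ take $A=-1/2$, $B=R=\sigma$, $Q=1$, $\cX=[-1,3]$, $\cU=[-3/\sigma,3/\sigma]$ and $\rho=L$. Then $1\le P\le4/3$ and $A-BK\in(-1/2,0)$, and $c=P$ gives $r_N^2=N+P$. Write $w_i=\sigma\nu_i$. By \eqref{eq:riccati}, the optimal plan moves to $\xi_1=\max\{-1,(A-BK)x\}$ and then follows the LQR feedback. So $w_i^\star$ is $2^{-i-1}$-Lipschitz in $x$. As $\|2M/\rho\|=1$, we may take $L_1=2/\sigma$.

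The map from $(\xi_0,w_0,\dots,w_{N-1})$ to the states has norm at most $2$, so $W\le6$, $\|G\|\le6\sigma$ and $\lambda^+(H)\le7\sigma$. The printed formula therefore gives $\delta^2\le44$, and $1-\beta\ge1/(2\delta^2)$ gives $r_e\ge\sqrt N/(600\sigma)$. Fix $N=2400^2$, so that $r_e\ge4/\sigma$. Start from $x_0=0$ and $\bv_0=0$, with the admissible plan $w=(3,3/2,0,\dots,0)$. This point is in $\Omega$, and $x_1=3$. Every admissible plan from $3$ has $w_0\ge1/2$ and so costs at least $1/(4\sigma)$. For small $\sigma$ this exceeds $r_N^2$, and $x_1\notin\Gamma_N$.

\end{document}
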